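\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\SU}{\mathcal{SU}}
\newcommand{\PU}{\mathcal{PU}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\diag}{diag}

\title[Improved circuit approximation on quantum input spaces]{Improved Solovay--Kitaev exponents and approximation rates for Sobolev functions on quantum input spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

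\begin{abstract}
We sharpen Schmocker's error bound for the approximation of Sobolev functions of quantum states and unitary operations by spectral truncation and circuits of bounded depth. The circuit term of that bound is a power of the spectral cutoff times the covering radius of the circuits, and we reduce both factors. First, we remove the dimension from the power of the cutoff in the range where the circuits resolve the retained frequencies. Second, we lower the Solovay--Kitaev exponent for every inverse-closed universal gate set in every dimension. For one qubit, the threshold drops from Yehuda's $1.1374\ldots$ to $1.0916\ldots$, and for two qubits from Kuperberg's $1.4404\ldots$ to $1.4065\ldots$. The proof starts the commutator construction from a short word supplied by the pigeonhole principle, the uniform Tits alternative, and the arithmetic Nullstellensatz.
\end{abstract}

\maketitle
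\tableofcontents

\section{Introduction}

Let $d=2^n$. A function of an $n$-qubit state is defined on the sphere $\mathbb{S}^{2d-1}$ or on $\mathbb{CP}^{d-1}$, and a function of an $n$-qubit operation is defined on $\SU(d)$ or on $\PU(d)$. With a finite gate set $\cA$, circuits of depth at most $L$ reach only finitely many points of such a space $G$. This limits the accuracy with which circuits can represent a function on $G$.

Schmocker \cite{schmocker} studied the approximation $\cQ_{K,L}f$ obtained by truncating the spectral expansion of $f$ at level $K$ and evaluating it at a circuit approximation of the input. For every inverse-closed universal gate set, he proved on all four spaces that
\begin{equation}\label{eq:old}
\|f-\cQ_{K,L}f\|_{L^2(G)}\lesssim_{d,s}\Big((1+K)^{-s}+(1+K)^{\frac m2+1}\varepsilon_\cA(L)\Big)\|f\|_{H^s(G)}.
\end{equation}
Here $m:=\dim(G)$, and $\varepsilon_\cA(L)$ is the covering radius of the circuits of depth at most $L$. The Solovay--Kitaev theorem gives $\varepsilon_\cA(L)\le\exp(-aL^{1/c})$ for some $a>0$ and all large $L$. Classical proofs yield $c\approx3.97$ \cite{dawson} or any $c>3$ \cite{ksv}. Kuperberg \cite{kuperberg} obtained any $c>\log_\varphi2$, where $\varphi$ is the golden ratio, and this is the exponent used in \cite{schmocker}. For $d=2$, Yehuda \cite{yehuda} obtained any $c>\log_\tau2$, where $\tau$ is the real root of $\tau^3=\tau^2+\tau+1$. To our knowledge, the thresholds
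\[
\alpha_2:=\log_\tau2,\qquad\alpha_d:=\log_\varphi2\quad(d\ge3)
\]
are the best available for arbitrary gate sets, even if one asks only for the existence of short circuits. For gates with algebraic entries, the optimal value $c=1$ is known \cite{bg08,bg12,hrc}.

We improve both factors of the circuit term in \eqref{eq:old}, for the same operator and under the same hypotheses. Our main result, Theorem~\ref{thm:rate}, gives
\begin{equation}\label{eq:new}
\|f-\cQ_{K,L}f\|_{L^2(G)}\lesssim_{d,s}\Big((1+K)^{-s}+(1+K)^{(1-s)_+}\big(1+K\varepsilon_\cA(L)\big)^{\frac m2}\varepsilon_\cA(L)\Big)\|f\|_{H^s(G)},
\end{equation}
where, by Theorem~\ref{thm:sk}, for all sufficiently large $L$,
\begin{equation}\label{eq:cd}
\varepsilon_\cA(L)\le\exp\big(-L^{1/c}\big)\qquad\text{whenever}\qquad c>c_d:=\alpha_d-\frac{\alpha_d-1}{d^2-d+1}.
\end{equation}
Thus $c_d<\alpha_d$ in every dimension. The first values are as follows.
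\begin{center}
\begin{tabular}{lccc}
\toprule
& $d=2$ & $d=3$ & $d=4$\\
\midrule
previous threshold $\alpha_d$ & $1.13746\ldots$ & $1.44042\ldots$ & $1.44042\ldots$\\
new threshold $c_d$ & $1.09164\ldots$ & $1.37750\ldots$ & $1.40654\ldots$\\
\bottomrule
\end{tabular}
\end{center}

For \eqref{eq:new}, we replace the Bernstein--Nikolskii inequality by an $L^2$-bound for the local oscillation of a band-limited function. Bounds of this kind are familiar from sampling theory \cite{duffin,fuehr,geller}. If $s\ge1$ and $K\varepsilon_\cA(L)\le1$, the circuit term no longer grows with $K$. On the two groups, we also show that the error with the best cutoff has the exact order $\varepsilon_\cA(L)^s$ for $0<s\le1$, and that it lies between constant multiples of $\varepsilon_\cA(2L)$ and $\varepsilon_\cA(L)$ for $s>1$.

Most of the work goes into \eqref{eq:cd}. Kuperberg's recursion reduces the problem to finding, for each large $u$, a short word at distance roughly $e^{-u}$ from the identity. In \cite{kuperberg,yehuda}, such words are grown from words of bounded length, and multiplying the precision $u$ by $q$ multiplies the length by about $q^{\alpha_d}$. The pigeonhole principle is more economical, since it gives words of length $O(k)$ within $e^{-k}$ of the identity. The difficulty is that these words may be far too close to the identity. Following the approach of Breuillard's weak Diophantine property \cite[Corollary~1.9]{breuillard}, we show that one of them has distance at least $\exp(-O(k^{r+1}))$, where $r\le d^2-d$ is a transcendence degree. The new step is to start the amplification from this word, with $k\asymp u^{1/(r+1)}$. The resulting length is about $k(u/k)^{\alpha_d}$, which explains the formula for $c_d$.

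The bound \eqref{eq:cd} asserts the existence of short circuits, which is what $\varepsilon_\cA(L)$ measures. Unlike \cite{kuperberg,yehuda}, we do not obtain a polynomial-time compiler. We also do not reach the exponent $c=1$ for arbitrary gate sets.

\subsection{Outline}

Section~\ref{sec:spectral} bounds the effect of a perturbed input on a truncated spectral expansion. Section~\ref{sec:gates} proves the Solovay--Kitaev theorem with threshold $c_d$. Section~\ref{sec:rates} combines the two results and gives the lower bounds.

\subsection{Notation}

Throughout, $d\ge2$ is an integer and $t_+:=\max(t,0)$. Subscripts on $\lesssim$ and $\asymp$ indicate the parameters on which the implied constants depend. For matrices, $\|\cdot\|$ is the operator norm and $I$ is the identity. The free group on $x,y$ is $F_2$, and $|w|$ is the length of $w\in F_2$. A \emph{free pair} is a pair of elements that freely generate a free group.

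The letter $G$ denotes one of $\SU(d)$, $\PU(d)$, $\mathbb{S}^{2d-1}$, $\mathbb{CP}^{d-1}$. As in \cite{schmocker}, the groups carry the bi-invariant metric induced by the Hilbert--Schmidt norm on $\su(d)$, the sphere carries the round metric, and $\mathbb{CP}^{d-1}$ carries four times the quotient metric of the sphere. We write $d_G$ for the geodesic distance, $B(x,\rho)$ for closed balls, $\mu_G$ for the normalized volume, and $\Delta_G$ for the Laplace--Beltrami operator. Moreover, $\|f\|_{H^s(G)}:=\|(1-\Delta_G)^{s/2}f\|_{L^2(G)}$.

For $G\in\{\SU(d),\PU(d)\}$, a \emph{gate set} is a finite set $\cA=\cA^{-1}\subseteq G$ that generates a dense subgroup $\langle\cA\rangle$. With $\cA_L$ the set of products of at most $L$ gates, we put
\[
\varepsilon_\cA(L):=\max_{U\in G}\,\min_{V\in\cA_L}d_G(U,V).
\]
This quantity is called $\varepsilon_n(L)$ in \cite{schmocker}.

\section{Spectral approximation with perturbed inputs}\label{sec:spectral}

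Each $G$ is a normal homogeneous space of a compact connected Lie group $\widetilde G$ with a suitably scaled bi-invariant metric. We take $\widetilde G=G$ for the groups, $\widetilde G=\mathcal{SO}(2d)$ for the sphere, and $\widetilde G=\SU(d)$ for $\mathbb{CP}^{d-1}$. The quotient map $\varpi:\widetilde G\to G$ is a Riemannian submersion with totally geodesic fibers. Hence lifting a function to $\widetilde G$ preserves its $L^2$-norm and the length of its gradient, and commutes with the Laplacians. In addition, $G$ has non-negative curvature. By the Bishop--Gromov inequality, the volume $v(\rho):=\mu_G(B(x,\rho))$, which is independent of $x$, satisfies
\begin{equation}\label{eq:doubling}
v(R)\le(R/\rho)^m\,v(\rho),\qquad0<\rho\le R.
\end{equation}

For $\kappa\ge1$, let $E_\kappa(G)$ be the span of the eigenfunctions of $-\Delta_G$ whose eigenvalues satisfy $1+\lambda\le\kappa^2$, and let $S_\kappa$ be the orthogonal projection onto it. For continuous $\phi\ge0$ and $\rho,t\ge0$, define
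\[
\cM_\rho\phi(x):=\max_{y\in B(x,\rho)}\phi(y),\qquad\Theta(t):=\min\big\{e^t,\;e\,(1+t)^{m/2}\big\}.
\]
The next lemma is an inequality of Plancherel--P\'olya type (compare \cite{fuehr,geller}). The Taylor series argument goes back to \cite{duffin} and gives explicit constants.

\begin{lemma}\label{lem:max}
Let $p\in E_\kappa(G)$ and $\phi\in\{|p|,|\nabla p|\}$. Then, for every $\rho\ge0$,
\[
\|\cM_\rho\phi\|_{L^2(G)}\le\Theta(\kappa\rho)\|\phi\|_{L^2(G)}.
\]
\end{lemma}

\begin{proof}
Let $(X_j)_j$ be an orthonormal basis of left-invariant vector fields on $\widetilde G$. Put $F:=p\circ\varpi$ or $F:=(X_j(p\circ\varpi))_j$, so that $|F|=\phi\circ\varpi$. The finite-dimensional space $E_\kappa(\widetilde G)$ is invariant under right translations, and hence under every $X_j$. It contains the components of $F$, and each of its elements $\psi$ satisfies
\[
\sum_j\|X_j\psi\|_{L^2}^2=\langle-\Delta_{\widetilde G}\psi,\psi\rangle\le\kappa^2\|\psi\|_{L^2}^2.
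\]
By induction, $D_k:=\big(\sum_{j_1,\ldots,j_k}|X_{j_1}\cdots X_{j_k}F|^2\big)^{1/2}$ satisfies $\|D_k\|_{L^2}\le\kappa^k\|\phi\|_{L^2}$.

Lifting geodesics horizontally, we can write every point of $B(\varpi(h),\rho)$ as $\varpi(he^X)$ with $|X|\le\rho$. We have $F(he^X)=\sum_kX^kF(h)/k!$, and $|X^kF|\le|X|^kD_k$ by the Cauchy--Schwarz inequality. Therefore $(\cM_\rho\phi)\circ\varpi\le\sum_k\rho^kD_k/k!$, which gives the bound with $e^{\kappa\rho}$.

For the other bound, let $\sigma:=1/\kappa$. Since $\phi(y)\le\cM_\sigma\phi(z)$ for all $z\in B(y,\sigma)$,
\[
\cM_\rho\phi(x)^2\le\frac1{v(\sigma)}\int_{B(x,\rho+\sigma)}(\cM_\sigma\phi)^2\,d\mu_G.
\]
Integrating in $x$ and using \eqref{eq:doubling} and the first bound, we get $\|\cM_\rho\phi\|_{L^2}^2\le(1+\kappa\rho)^me^2\|\phi\|_{L^2}^2$.
\end{proof}

\begin{proposition}\label{prop:perturb}
Let $\Pi:G\to G$ be measurable with $d_G(x,\Pi(x))\le\rho$ for all $x\in G$. Then, for $s\ge0$, $f\in H^s(G)$, and $\kappa\ge1$,
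\[
\|f-(S_\kappa f)\circ\Pi\|_{L^2(G)}\le\Big(\kappa^{-s}+\Theta(\kappa\rho)\,\kappa^{(1-s)_+}\rho\Big)\|f\|_{H^s(G)}.
\]
\end{proposition}

\begin{proof}
Let $p:=S_\kappa f$. Parseval's identity gives $\|f-p\|_{L^2}\le\kappa^{-s}\|f\|_{H^s}$ and $\|\nabla p\|_{L^2}\le\kappa^{(1-s)_+}\|f\|_{H^s}$. Integration along a minimizing geodesic gives $|p-p\circ\Pi|\le\rho\,\cM_\rho|\nabla p|$. Now apply Lemma~\ref{lem:max}.
\end{proof}

\section{Universal gate sets and short circuits}\label{sec:gates}

Until Theorem~\ref{thm:sk}, we fix a gate set $\cA\subseteq\SU(d)$ and put $\Gamma:=\langle\cA\rangle$. Constants in this section may depend on $\cA$. For $g\in\Gamma$, we define the \emph{length} and the \emph{precision}
\[
\ell(g):=\min\{L:g\in\cA_L\},\qquad\nu(g):=-\log\|g-I\|.
\]
For $u\ge0$, let $T(u)$ be the least $L$ such that every element of $\SU(d)$ is within $e^{-u}$ of $\cA_L$ in operator norm. The function $T$ is non-decreasing, and it is finite by compactness.

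\subsection{Short words near the identity}

We use two known theorems. The first rests on the height gap theorem \cite{heightgap}.

\begin{theorem}[Uniform Tits alternative, {\cite[Theorem~1.1]{breuillard}}]\label{thm:tits}
There is an integer $N=N(d)$ with the following property. If $A,B\in\GL_d(\mathbb{C})$ generate a group that is not virtually solvable, then some two words of length at most $N$ in $A^{\pm1},B^{\pm1}$ form a free pair.
\end{theorem}

The \emph{height} of an integer polynomial is the logarithm of the largest absolute value of its coefficients. We need the second theorem only for a fixed variety.

\begin{theorem}[Arithmetic Nullstellensatz, {\cite[Theorem~0.1]{dks}}]\label{thm:nss}
Let $V\subseteq\mathbb{C}^M$ be an affine variety of pure dimension $r$ defined over $\mathbb{Q}$. There is a constant $C_V$ with the following property. Let $f_1,\ldots,f_j$, with $j\le r+1$, be non-constant integer polynomials of degree and height at most $D$ that have no common zero on $V$. Then there are integer polynomials $p_1,\ldots,p_j$ of degree and height at most $C_VD^{r+1}$ such that $\sum_ip_if_i$ is equal on $V$ to a non-zero integer.
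\end{theorem}

We also need the following standard fact.

\begin{lemma}\label{lem:law}
There is a word $w_*\in F_2\setminus\{1\}$ that is trivial on every virtually solvable subgroup of $\GL_d(\mathbb{C})$.
\end{lemma}

\begin{proof}
Let $S$ be the Zariski closure of such a subgroup. Its identity component $S^0$ is solvable, so by the Lie--Kolchin theorem it has derived length at most $d$. By \cite[Lemme~5.11]{borel}, $S=S^0\Phi$ for a finite subgroup $\Phi$. By Jordan's theorem, $\Phi$ has an abelian normal subgroup $\Phi_0$ of index at most some $j(d)$. Then $S^0\Phi_0$ is normal in $S$, has index at most $j(d)$, and has derived length at most $d+1$. Hence we may take any non-trivial element of the $(d+1)$-st derived subgroup of the free group $\langle x^{j(d)!},y^{j(d)!}\rangle$.
\end{proof}

Since $\Gamma$ is dense in a connected non-solvable group, it is not virtually solvable. It therefore contains a free pair. Let $r=r(\cA)$ be the least transcendence degree over $\mathbb{Q}$ of the field generated by the entries of $hah^{-1}$ and $hbh^{-1}$, where $(a,b)$ ranges over the free pairs in $\Gamma$ and $h$ over $\GL_d(\mathbb{C})$.

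\begin{lemma}\label{lem:trdeg}
We have $r\le d^2-d$.
\end{lemma}

\begin{proof}
If $(a,g)$ is a free pair in $\Gamma$, then so is $(a,gag^{-1})$. After a change of basis, $a$ is diagonal, and $\det a=1$ leaves $d-1$ parameters. Replacing $g$ by $t_1gt_2$, with $t_1,t_2$ diagonal and invertible, only conjugates the pair $(a,gag^{-1})$ by $t_1$. By scaling first the rows and then the columns $2,\ldots,d$, we can arrange that the first column and the first row of $g$ have entries in $\{0,1\}$. This leaves at most $(d-1)+(d-1)^2=d^2-d$ parameters.
\end{proof}

The next proposition is a variant of \cite[Corollary~1.9]{breuillard} with an explicit exponent.

\begin{proposition}\label{prop:seed}
There is $C_0\ge1$ such that, for every sufficiently large integer $k$, some $g\in\Gamma$ satisfies
\[
\ell(g)\le C_0k\qquad\text{and}\qquad k/C_0\le\nu(g)\le C_0k^{r+1}.
\]
\end{proposition}

\begin{proof}
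\emph{Step 1: the variety.} Let $(a,b)$ and $h$ attain the minimum that defines $r$, and put $a':=hah^{-1}$ and $b':=hbh^{-1}$. We use coordinates $z=(A,B,\zeta)\in\mathbb{C}^{2d^2+1}$. For $w\in F_2$, let $w(z)$ be the matrix obtained from the reduced word $w$ by substituting $A,B$ for $x,y$ and their adjugates for $x^{-1},y^{-1}$. Each entry of $w(z)$ is an integer polynomial of degree at most $d|w|$, and the absolute values of its coefficients sum to at most $(d!)^{|w|}$.

Since $(a',b')$ is a free pair, some entry $\theta(A,B)$ of $w_*(z)-I$ does not vanish at $(a',b')$. Put $z_0:=(a',b',1/\theta(a',b'))$, and let $V$ be the zero set of all rational polynomials that vanish at $z_0$. Then $V$ is defined and irreducible over $\mathbb{Q}$, and it has pure dimension $r$. On $V$, we have
\[
\det A=\det B=\zeta\,\theta(A,B)=1.
\]
By Lemma~\ref{lem:law}, the group $\langle A,B\rangle$ is not virtually solvable at any point of $V$. Taking positive words in the free pair from Theorem~\ref{thm:tits}, we find
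\begin{equation}\label{eq:growth}
\#\{w(z):|w|\le k\}\ge2^{\lfloor k/N\rfloor}\qquad\text{for all }z\in V.
\end{equation}

\emph{Step 2: the pigeonhole principle.} Let $\eta:=\log(2)/(4d^2N)$. As a bounded subset of $\mathbb{R}^{2d^2}$, the group $\SU(d)$ can be partitioned into $O(e^{2d^2\eta k})=O(2^{k/(2N)})$ cells of operator norm diameter at most $e^{-\eta k}$. For large $k$, there are fewer than $2^{\lfloor k/N\rfloor}$ cells. Call two words $w,w'$ of length at most $k$ \emph{close} if $w(a,b)$ and $w'(a,b)$ lie in the same cell. Let $\cF$ be the set of all entries of the polynomial matrices $w(z)-w'(z)$ with $w,w'$ close. Then $\#\cF\le d^2\,25^k$.

By \eqref{eq:growth}, at each $z\in V$ some two close words take different values. Hence $\cF$ has no common zero on $V$.

\emph{Step 3: reduction to $r+1$ polynomials.} Put $R:=\deg(V)(dk)^r$. We construct polynomials $f_1,f_2,\ldots$ of the form $\sum_{f\in\cF}\lambda_ff$, with $\lambda_f\in\{0,\ldots,R\}$, such that
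\[
V_j:=V\cap\{f_1=\cdots=f_j=0\}
\]
is empty or has dimension at most $r-j$. Suppose that $V_j$ has been constructed and is not empty. Then $j\le r$, so $V_j$ has at most $R$ irreducible components by B\'ezout's inequality. Choose a point $z$ on each component. By Step~2, each linear form $\lambda\mapsto\sum_f\lambda_ff(z)$ is non-zero. Their product has degree at most $R$, so it is non-zero at some $\lambda\in\{0,\ldots,R\}^{\cF}$. The corresponding polynomial $f_{j+1}$ does not vanish identically on any component of $V_j$, as required.

The construction ends with $V_j=\emptyset$ for some $j\le r+1$. The polynomials $f_1,\ldots,f_j$ are non-zero and have degree and height $O(k)$.

\emph{Step 4: the lower bound.} If some $f_i$ is constant, then $|f_i(z_0)|\ge1$. Otherwise, Theorem~\ref{thm:nss} applies. An integer polynomial of degree and height at most $D$ is bounded at $z_0$ by $e^D(1+\sum_i|z_{0,i}|)^D$. Hence
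\[
1\le\sum_{i=1}^j|p_i(z_0)|\,|f_i(z_0)|\le\exp\big(O(k^{r+1})\big)\max_i|f_i(z_0)|.
\]
Since $R\cdot\#\cF=e^{O(k)}$, in either case some $f\in\cF$ satisfies $|f(z_0)|\ge\exp(-O(k^{r+1}))$. Let $w,w'$ be close words that give rise to $f$, and put $g:=w(a,b)^{-1}w'(a,b)$. Then $\ell(g)=O(k)$ and
\[
\frac{|f(z_0)|}{\|h\|\,\|h^{-1}\|}\le\|w(a,b)-w'(a,b)\|=\|g-I\|\le e^{-\eta k}.\qedhere
\]
\end{proof}

\subsection{Amplification}

Put $J:=2(d-1)$. We first show that $J$ conjugates of an element near the identity suffice to move in any direction. This use of conjugates follows \cite{kuperberg}.

\begin{lemma}\label{lem:conj}
Let $g\in\Gamma$ with $t:=\|g-I\|\le1/d$, let $U\in\SU(d)$ with $\|U-I\|\le t$, and let $u\ge0$. Then there is $g'\in\Gamma$ with
\[
\ell(g')\le J\ell(g)+2JT(u)\qquad\text{and}\qquad\|g'-U\|\lesssim_dt\,(e^{-u}+t).
\]
\end{lemma}

\begin{proof}
Let $X,Y$ be the principal logarithms of $g,U$. Then $\|Y\|\le\|X\|=2\arcsin(t/2)\le\pi t/2$. Their traces lie in $2\pi\ii\mathbb{Z}$ and have modulus at most $\pi/2$, so $X,Y\in\su(d)$. We claim that
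\begin{equation}\label{eq:sum}
Y=\sum_{j=1}^J(-1)^jh_jXh_j^{-1}\qquad\text{for some }h_1,\ldots,h_J\in\SU(d).
\end{equation}
To prove this, we may diagonalize $X$ and $Y$ separately. Write $X=\ii\diag(\xi_1,\ldots,\xi_d)$ with $\xi_1$ largest and $\xi_2$ smallest, so that $\xi_1-\xi_2\ge\|X\|$. If $h$ rotates the first two coordinates by the angle $\vartheta$, then $X-hXh^{-1}$ has the eigenvalues $\pm\ii(\xi_1-\xi_2)\sin\vartheta$, and its other eigenvalues vanish. Hence every matrix $\ii\sigma(e_ke_k^*-e_{k+1}e_{k+1}^*)$ with real $|\sigma|\le\|X\|$ is a difference of two conjugates of $X$.

Order the eigenvalues of $-\ii Y$ so that their partial sums $\sigma_k$ satisfy $|\sigma_k|\le\|Y\|$. This is possible because the total sum is zero, so a non-zero partial sum can always be followed by an eigenvalue of the opposite sign. Then $Y=\sum_{k=1}^{d-1}\ii\sigma_k(e_ke_k^*-e_{k+1}e_{k+1}^*)$, which proves \eqref{eq:sum}.

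Now choose $\gamma_j\in\cA_{T(u)}$ with $\|\gamma_j-h_j\|\le e^{-u}$, and put $g':=\prod_{j=1}^J\gamma_jg^{(-1)^j}\gamma_j^{-1}$. The length bound is immediate. Expanding the exponentials gives $g'=I+Y+O_d(te^{-u}+t^2)$ and $U=I+Y+O(t^2)$.
\end{proof}

Let $w\in F_2\setminus\{1\}$. The real analytic map $(X,Y)\mapsto w(e^X,e^Y)-I$ on $\su(d)^2$ is not identically zero, since $\SU(d)$ contains a free pair. The \emph{order} of $w$ is the degree of the first non-zero homogeneous term in its Taylor series at the origin. For example, the iterated commutator $[x,[x,\ldots,[x,y]\ldots]]$ with $p-1$ copies of $x$ has leading term $\operatorname{ad}_X^{p-1}Y$, and so has order exactly $p$.

\begin{lemma}\label{lem:amplify}
Let $w\in F_2\setminus\{1\}$ have order $q$. There is $C_w>0$ such that, for every $g\in\Gamma$ with $C_w\le\nu(g)<\infty$, some $g'\in\Gamma$ satisfies
\[
\ell(g')\le J|w|\,\ell(g)+C_w\qquad\text{and}\qquad|\nu(g')-q\,\nu(g)|\le C_w.
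\]
\end{lemma}

\begin{proof}
Let $W$ be the leading homogeneous term of $w$. Fix $Y_1,Y_2\in\su(d)$ of norm at most $1$ and $\eta\in(0,1)$ such that $\|W(Y_1',Y_2')\|\ge\eta$ whenever $\|Y_i'-Y_i\|\le\eta$ for $i=1,2$.

Let $t:=\|g-I\|$ be small. Lemma~\ref{lem:conj}, applied with a large fixed $u$, gives $g_1,g_2\in\Gamma$ with $\ell(g_i)\le J\ell(g)+2JT(u)$ and $\|g_i-e^{tY_i}\|\le\eta t/2$. The logarithm is $2$-Lipschitz near $I$, so $g_i=e^{tY_i'}$ with $Y_i'\in\su(d)$ and $\|Y_i'-Y_i\|\le\eta$. Hence
\[
g':=w(g_1,g_2)=I+t^qW(Y_1',Y_2')+O_w(t^{q+1})
\]
satisfies $\|g'-I\|\asymp_wt^q$ and has the required length.
\end{proof}

The words in the next lemma are due to Elkasapy \cite{elkasapy} for general $d$ and to Yehuda \cite[Theorem~5.1]{yehuda} for $d=2$. We recall both constructions, with minor changes, for completeness.

\begin{lemma}[Elkasapy, Yehuda]\label{lem:words}
For every $\alpha>\alpha_d$, there is $w\in F_2\setminus\{1\}$ of order $q\ge2$ with $J|w|\le q^\alpha$.
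\end{lemma}

\begin{proof}
It suffices to find non-trivial words of length $O(2^j)$ whose orders are at least a constant times $\varphi^j$, or a constant times $\tau^j$ if $d=2$.

Put $(x_0,y_0):=(x,y)$ and $(x_{j+1},y_{j+1}):=(x_j^{-1}y_j,\,y_jx_j^{-1})$. The elements $x^{-1}y$ and $yx^{-1}$ do not commute, so they form a free pair. By induction, so does every $(x_j,y_j)$. Hence $x_j\ne1$ and $|x_j|\le2^j$. Moreover, $x_{j+2}=x_{j+1}^{-1}x_jx_{j+1}x_j^{-1}$ is a commutator. The orders $q_j$ of $x_j$ thus satisfy $q_{j+2}\ge q_{j+1}+q_j$, which gives $q_j\ge\varphi^{j-1}$.

For $d=2$, identify $\SU(2)$ with the unit quaternions. Two conjugate elements can be simultaneously conjugated to
\[
A=p_0+p_1\ii+p_2\mathbf{j},\qquad B=p_0+p_1\ii-p_2\mathbf{j}.
\]
Conjugation by $\ii$ swaps $A$ and $B$, and conjugation by $\mathbf{k}$ inverts both. Let $\sigma_1,\sigma_3$ be the corresponding automorphisms of $F_2$. If $v(A,B)=\xi_0+\xi_1\ii+\xi_2\mathbf{j}+\xi_3\mathbf{k}$, then the values of $v\sigma_1(v)$ and $v\sigma_3(v)$ have the imaginary parts
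\begin{equation}\label{eq:quat}
2\xi_1(\xi_0,\xi_3,-\xi_2)\qquad\text{and}\qquad2\xi_3(\xi_2,-\xi_1,\xi_0).
\end{equation}
Near the identity, regard these as power series in $(p_1,p_2)$, with $p_0=(1-p_1^2-p_2^2)^{1/2}$. Then $\xi_0$ has constant term $1$. The value of $v_0:=x^2y$ has imaginary part $((4p_0^2-1)p_1,\,p_2,\,-4p_0p_1p_2)$, with vanishing orders $(1,1,2)$. Put $v_{j+1}:=v_j\sigma_3(v_j)$ for even $j$ and $v_{j+1}:=v_j\sigma_1(v_j)$ for odd $j$.

By \eqref{eq:quat}, the largest vanishing order alternates between the third and the first coordinate, and the decreasingly ordered triple of orders evolves by
\[
(o_1,o_2,o_3)\mapsto(o_1+o_2,\;o_1+o_3,\;o_1).
\]
This map has non-negative coefficients and the eigenvector $(\tau,1+1/\tau,1)$ with eigenvalue $\tau$. The initial triple $(2,1,1)$ dominates half of this vector. Thus all three orders for $v_j$ are finite and at least $\tau^j/2$. Since $|p_1|,|p_2|\le\|A-I\|$, the word $v_j(x,yxy^{-1})$ is non-trivial and has order at least $\tau^j/2$. Its length is at most $9\cdot2^j$.
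\end{proof}

We now amplify the word from Proposition~\ref{prop:seed}. Define
\[
c(\cA):=\alpha_d-\frac{\alpha_d-1}{r+1}.
\]
By Lemma~\ref{lem:trdeg}, we have $1\le c(\cA)\le c_d$.

\begin{proposition}\label{prop:steps}
Let $c>c(\cA)$ and $\beta\in(0,1/4)$. There is $C_1>0$ such that, for every sufficiently large $u$, some $g\in\Gamma$ satisfies
\[
\ell(g)\le C_1u^c\qquad\text{and}\qquad(1-2\beta)u\le\nu(g)\le(1-\beta)u.
\]
\end{proposition}

\begin{proof}
Choose $\alpha>\alpha_d$ with $\alpha-(\alpha-1)/(r+1)\le c$, and take $w$ and $q$ from Lemma~\ref{lem:words}. All implied constants below are independent of $u$. Put
\[
u':=\beta u/3,\qquad k:=\big\lfloor(u'/C_0)^{1/(r+1)}\big\rfloor.
\]
For large $u$, Proposition~\ref{prop:seed} gives $g_0\in\Gamma$ with $\ell(g_0)\le C_0k$ and $2C_w\le k/C_0\le\nu(g_0)\le u'$.

Apply Lemma~\ref{lem:amplify} repeatedly to obtain $g_1,g_2,\ldots$. Since $q\ge2$ and $J|w|\ge2$, we have
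\[
\nu(g_{j+1})-C_w\ge q\big(\nu(g_j)-C_w\big),\qquad\ell(g_{j+1})+C_w\le J|w|\big(\ell(g_j)+C_w\big).
\]
In particular, the lemma applies at every stage, and
\begin{equation}\label{eq:iterate}
\nu(g_j)\gtrsim q^jk,\qquad\ell(g_j)\lesssim q^{\alpha j}k.
\end{equation}
Let $j$ be the largest index with $\nu(g_j)\le u'$. Then \eqref{eq:iterate} gives $q^j\lesssim u/k$, and hence
\[
\ell(g_j)\lesssim k\,(u/k)^\alpha\asymp u^{\alpha-\frac{\alpha-1}{r+1}}\le u^c.
\]
Moreover, $u'<\nu(g_{j+1})\le q\nu(g_j)+C_w$, so that $u'/(2q)\le\nu(g_j)\le u'$.

It remains to reach the prescribed interval. The integer $p:=\lfloor(1-3\beta/2)u/\nu(g_j)\rfloor$ satisfies $1\le p\le6q/\beta$ and
\[
(1-11\beta/6)\,u\le p\,\nu(g_j)\le(1-3\beta/2)\,u.
\]
Apply Lemma~\ref{lem:amplify} to $g_j$ and the iterated commutator of order $p$. Only finitely many values of $p$ occur as $u$ varies. The resulting element $g$ therefore has $\ell(g)\lesssim u^c$ and $\nu(g)=p\,\nu(g_j)+O(1)$, which proves the claim for large $u$.
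\end{proof}

\subsection{Solovay--Kitaev theorem with a smaller exponent}

We pass from Proposition~\ref{prop:steps} to arbitrary targets by Kuperberg's ``zigzag golf'' recursion \cite[Section~4.2]{kuperberg}.

\begin{theorem}\label{thm:sk}
Let $d\ge2$, let $G\in\{\SU(d),\PU(d)\}$, let $\cA\subseteq G$ be any gate set, and let $c>c_d$. There is $C>0$ such that, for all $U\in G$ and $\varepsilon\in(0,1/3]$, there are $L\in\mathbb{N}_0$ and $V\in\cA_L$ with
\[
d_G(U,V)\le\varepsilon\qquad\text{and}\qquad L\le C\log(1/\varepsilon)^c.
\]
Moreover, $\varepsilon_\cA(L)\le\exp(-L^{1/c})$ for all sufficiently large $L$.
\end{theorem}

\begin{proof}
The full preimage in $\SU(d)$ of a gate set in $\PU(d)$ is a gate set, and the quotient map is $1$-Lipschitz. We may therefore assume that $G=\SU(d)$. There the geodesic distance is bi-Lipschitz equivalent to the operator norm distance. Thus it suffices to prove that $T(u)=O(u^c)$ for $u\ge1$, and we do so for every $c>c(\cA)$.

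Since $c>1$, we can fix $\beta\in(0,1/4)$ so small that
\[
\omega:=(1-\beta)^c+2J(3\beta)^c<1.
\]
Let $u$ be large, take $g$ from Proposition~\ref{prop:steps}, and put $t:=\|g-I\|$. Given $U\in\SU(d)$, choose $\gamma\in\Gamma$ with $\ell(\gamma)\le T((1-\beta)u)$ and $\|\gamma^{-1}U-I\|\le e^{-(1-\beta)u}\le t$. Apply Lemma~\ref{lem:conj} to $g$ and $\gamma^{-1}U$, with $3\beta u$ in place of $u$. This gives $g'\in\Gamma$ with
\[
\|\gamma g'-U\|\lesssim_dt\,(e^{-3\beta u}+t)\le e^{-(1+\beta)u}+e^{-(2-4\beta)u}.
\]
Since $2-4\beta>1$, we have $\|\gamma g'-U\|\le e^{-u}$ for large $u$, uniformly in $U$. Hence there is $u_0\ge1/(3\beta)$ such that
\[
T(u)\le T((1-\beta)u)+2JT(3\beta u)+JC_1u^c\qquad\text{for all }u\ge u_0.
\]
For $R\ge u_0$, the finite quantity $S(R):=\sup_{1\le u\le R}T(u)u^{-c}$ therefore satisfies
\[
S(R)\le\max\{S(u_0),\;\omega S(R)+JC_1\}.
\]
It follows that $S(R)\le\max\{S(u_0),JC_1/(1-\omega)\}$ for all $R$, as required. The last assertion follows by applying the first with an exponent strictly between $c_d$ and $c$.
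\end{proof}

The proof gives more for gate sets with additional structure.

\begin{corollary}\label{cor:sk}
The conclusions of Theorem~\ref{thm:sk} also hold in the following cases.
\begin{enumerate}
\item[(i)] The entries of $\cA\subseteq\SU(d)$ generate a field of transcendence degree $r_0$, and $c>\alpha_d-(\alpha_d-1)/(r_0+1)$.
\item[(ii)] We have $d=2^n$ and $1\le k\le n$, the group $\langle\cA\rangle$ contains $B\otimes I$ (or its class in $\PU(d)$) for all $B$ in some gate set $\mathcal{B}\subseteq\SU(2^k)$, and $c>c_{2^k}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), we have $r(\cA)\le r_0$. In case (ii), apply Proposition~\ref{prop:steps} to $\mathcal{B}$. The map $g\mapsto g\otimes I$ preserves $\nu$ and increases lengths by at most a constant factor. It thus provides the elements $g$ used in the proof of Theorem~\ref{thm:sk}.
\end{proof}

In particular, a gate set that includes a universal set of gates on one fixed qubit admits every exponent above $1.09164\ldots$, whatever the number of qubits.

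\section{Approximation rates on quantum input spaces}\label{sec:rates}

\subsection{Functions of unitary operations and qubit states}

We recall the approximation from \cite[Section~4]{schmocker}. Let $\cA$ be a gate set in $\SU(d)$ if $G\in\{\SU(d),\mathbb{S}^{2d-1}\}$, and a gate set in $\PU(d)$ otherwise. On the groups, $\Pi_L(U)$ is a nearest point of $\cA_L$ to $U$, with ties broken by a fixed enumeration. On the state spaces, one chooses measurably an operation $U_x$ that maps the reference state to $x$. Then $\Pi_L(x)$ is the image of the reference state under a nearest circuit to $U_x$. In all four cases, the function defined in \cite{schmocker} through matrix elements of parallel circuits is
\[
\cQ_{K,L}f=(S_{\kappa_K}f)\circ\Pi_L,
\]
and we have $d_G(x,\Pi_L(x))\le\rho_L$, with the following values.
\begin{center}
\begin{tabular}{lccc}
\toprule
$G$ & $m$ & $\kappa_K^2$ & $\rho_L$\\
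\midrule
$\SU(d)$, $\PU(d)$ & $d^2-1$ & $1+K^2$ & $\varepsilon_\cA(L)$\\
$\mathbb{S}^{2d-1}$ & $2d-1$ & $1+K(K+2d-2)$ & $\varepsilon_\cA(L)$\\
$\mathbb{CP}^{d-1}$ & $2d-2$ & $1+K(K+d-1)$ & $2\varepsilon_\cA(L)$\\
\bottomrule
\end{tabular}
\end{center}
The last column uses that the orbit maps onto $\mathbb{S}^{2d-1}$ and $\mathbb{CP}^{d-1}$ are $1$-Lipschitz and $2$-Lipschitz, respectively.

\begin{theorem}\label{thm:rate}
Let $G$ be any of the four spaces, let $\cA$ be any gate set as above, and let $s\ge0$.
\begin{enumerate}
\item[(i)] For all $f\in H^s(G)$ and $K,L\in\mathbb{N}_0$,
\[
\|f-\cQ_{K,L}f\|_{L^2(G)}\le\Big(\kappa_K^{-s}+\Theta(\kappa_K\rho_L)\,\kappa_K^{(1-s)_+}\rho_L\Big)\|f\|_{H^s(G)},
\]
where $\Theta(t)=\min\{e^t,e(1+t)^{m/2}\}$. In particular, \eqref{eq:new} holds.
\item[(ii)] With $K_L:=\lfloor1/\varepsilon_\cA(L)\rfloor$, we have for all $f\in H^s(G)$ and $L\in\mathbb{N}_0$
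\[
\|f-\cQ_{K_L,L}f\|_{L^2(G)}\lesssim_{d,s}\varepsilon_\cA(L)^{\min(s,1)}\|f\|_{H^s(G)}.
\]
\item[(iii)] If $s>0$ and $c>c_d$, there is $L_0=L_0(\cA,s,c)$ such that, for all $f\in H^s(G)$ and $L\ge L_0$,
\[
\|f-\cQ_{K_L,L}f\|_{L^2(G)}\le\exp\big(-L^{1/c}\big)\|f\|_{H^s(G)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The inequality in (i) is Proposition~\ref{prop:perturb}. It implies \eqref{eq:new} because $\kappa_K\asymp_d1+K$ and $\varepsilon_\cA(L)\lesssim_d1$. For (ii), insert $\kappa_{K_L}\asymp_d1/\varepsilon_\cA(L)$ into (i). For (iii), combine (ii) with Theorem~\ref{thm:sk} for an exponent strictly between $c_d$ and $c$.
\end{proof}

Since $\varepsilon_\cA(L)\lesssim_d1$, part (i) implies \eqref{eq:old} for all $K$ and $L$. If $s\ge1$ and $\kappa_K\rho_L\le1$, its circuit term is at most $e\rho_L\|f\|_{H^s(G)}$, with a constant independent of the number of qubits.

For $n=1$, we have $1/c_2=0.9160\ldots$. On each of $\SU(2)$, $\PU(2)$, $\mathbb{S}^3$, and the Bloch sphere, Theorem~\ref{thm:rate} thus gives, for $s>0$ and large $L$,
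\[
\|f-\cQ_{K_L,L}f\|_{L^2(G)}\le\exp\big(-L^{0.916}\big)\|f\|_{H^s(G)}.
\]
The corresponding power of $L$ is $0.694$ from \cite{schmocker}, and $0.879$ if \cite{yehuda} is inserted there.

\subsection{Lower bounds}

On the groups, the covering radius also bounds the error from below. Define
\[
e_s(K,L):=\sup_{\|f\|_{H^s(G)}\le1}\|f-\cQ_{K,L}f\|_{L^2(G)},\qquad e_s(L):=\inf_{K\in\mathbb{N}_0}e_s(K,L).
\]
We use two familiar devices: a bump function in the largest hole (see, e.g., \cite{krieg}), and the passage from almost covering to covering by doubling the length (see, e.g., \cite{parzanchevski}).

\begin{theorem}\label{thm:lower}
Let $G\in\{\SU(d),\PU(d)\}$. For every gate set $\cA\subseteq G$ and every $L\in\mathbb{N}_0$,
\begin{align*}
&e_s(L)\asymp_{d,s}\varepsilon_\cA(L)^s&&\text{if }0<s\le1,\\
&\varepsilon_\cA(2L)\lesssim_{d,s}e_s(L)\lesssim_{d,s}\varepsilon_\cA(L)&&\text{if }s>1.
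\end{align*}
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:rate}(ii). For the lower bounds, fix $K$ and write $\kappa:=\kappa_K$ and $\varepsilon:=\varepsilon_\cA(L)$.

Let $0<s\le1$. Some open ball of radius $\varepsilon$ misses $\cA_L$. Rescaling a fixed bump function in normal coordinates gives $f\in C^\infty(G)$ that vanishes on $\cA_L$ and satisfies
\[
\|f\|_{L^2}=1,\qquad\|f\|_{H^t}\lesssim_{d,t}\varepsilon^{-t}\quad(t\ge0).
\]
Here the bound for non-integer $t$ follows by interpolation. Put $f_j:=(S_{2^{j+1}\kappa}-S_{2^j\kappa})f$. Since $f$ is smooth, $f-S_\kappa f=\sum_{j\ge0}f_j$ converges uniformly. As $f\circ\Pi_L=0$, it follows that $|\cQ_{K,L}f|\le\sum_j\cM_\varepsilon|f_j|$. If $\kappa\varepsilon\ge1$, Lemma~\ref{lem:max} and the bound on $\|f\|_{H^m}$ give
\[
\|\cQ_{K,L}f\|_{L^2}\lesssim_d\sum_{j\ge0}(2^j\kappa\varepsilon)^{m/2}(2^j\kappa\varepsilon)^{-m}\lesssim_d(\kappa\varepsilon)^{-m/2}.
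\]
Hence there is $C_d\ge1$ such that $\kappa\varepsilon\ge C_d$ implies $\|f-\cQ_{K,L}f\|_{L^2}\ge1/2$, and so $e_s(K,L)\gtrsim_{d,s}\varepsilon^s$.

If $\kappa\varepsilon<C_d$, Weyl's law provides an eigenfunction whose eigenvalue satisfies $\kappa^2<1+\lambda\lesssim_d\kappa^2$. It is annihilated by $\cQ_{K,L}$, so again $e_s(K,L)\gtrsim_{d,s}\kappa^{-s}\gtrsim_{d,s}\varepsilon^s$.

Now let $s>1$. Let $\pi$ be the defining representation of $\SU(d)$ or the adjoint representation of $\PU(d)$. Its matrix elements $\pi_{i,j}$ are eigenfunctions with a common eigenvalue. If $S_\kappa$ annihilates them, then $e_s(K,L)\gtrsim_{d,s}1$ and we are done. Otherwise, $S_\kappa$ fixes them. Since $\pi$ is faithful, it is a bi-Lipschitz embedding of $G$, and therefore
\[
\delta^2:=\int_Gd_G(U,\cA_L)^2\,\mu_G(dU)\lesssim_d\sum_{i,j}\|\pi_{i,j}-\cQ_{K,L}\pi_{i,j}\|_{L^2}^2\lesssim_{d,s}e_s(K,L)^2.
\]
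By Chebyshev's inequality, the set $Z:=\{U:d_G(U,\cA_L)\le2\delta\}$ has measure at least $3/4$. Hence $Z\cap UZ^{-1}\ne\emptyset$ for every $U\in G$, which means that $G=ZZ$. By bi-invariance of the distance, $\varepsilon_\cA(2L)\le4\delta$. This completes the proof.
\end{proof}

Consequently, lowering the threshold $c_d$ in Theorem~\ref{thm:rate}(iii) on the groups is equivalent to lowering it in Theorem~\ref{thm:sk}. A volume count gives $\varepsilon_\cA(L)\gtrsim_d(1+\#\cA)^{-L/(d^2-1)}$, so no exponent below $1$ is possible.

\begin{thebibliography}{99}

\bibitem{borel} A.~Borel and J.-P.~Serre. Th\'eor\`emes de finitude en cohomologie galoisienne. \emph{Comment. Math. Helv.}, 39:111--164, 1964.

\bibitem{bg08} J.~Bourgain and A.~Gamburd. On the spectral gap for finitely-generated subgroups of $SU(2)$. \emph{Invent. Math.}, 171:83--121, 2008.

\bibitem{bg12} J.~Bourgain and A.~Gamburd. A spectral gap theorem in $SU(d)$. \emph{J. Eur. Math. Soc.}, 14:1455--1511, 2012.

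\bibitem{breuillard} E.~Breuillard. A strong Tits alternative. arXiv:0804.1395, 2008.

\bibitem{heightgap} E.~Breuillard. A height gap theorem for finite subsets of $GL_d(\overline{\mathbb{Q}})$ and nonamenable subgroups. \emph{Ann. of Math.}, 174:1057--1110, 2011.

\bibitem{dks} C.~D'Andrea, T.~Krick, and M.~Sombra. Heights of varieties in multiprojective spaces and arithmetic Nullstellens\"atze. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 46:549--627, 2013. Numbering as in arXiv:1103.4561.

\bibitem{dawson} C.~M.~Dawson and M.~A.~Nielsen. The Solovay--Kitaev algorithm. \emph{Quantum Inf. Comput.}, 6:81--95, 2006.

\bibitem{duffin} R.~J.~Duffin and A.~C.~Schaeffer. A class of nonharmonic Fourier series. \emph{Trans. Amer. Math. Soc.}, 72:341--366, 1952.

\bibitem{elkasapy} A.~Elkasapy. A new construction for the shortest non-trivial element in the lower central series. Preprint, 2016.

\bibitem{fuehr} H.~F\"uhr and K.~Gr\"ochenig. Sampling theorems on locally compact groups from oscillation estimates. \emph{Math. Z.}, 255:177--194, 2007.

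\bibitem{geller} D.~Geller and I.~Z.~Pesenson. Band-limited localized Parseval frames and Besov spaces on compact homogeneous manifolds. \emph{J. Geom. Anal.}, 21:334--371, 2011.

\bibitem{hrc} A.~W.~Harrow, B.~Recht, and I.~L.~Chuang. Efficient discrete approximations of quantum gates. \emph{J. Math. Phys.}, 43:4445--4451, 2002.

\bibitem{ksv} A.~Yu.~Kitaev, A.~H.~Shen, and M.~N.~Vyalyi. \emph{Classical and Quantum Computation}. American Mathematical Society, 2002.

\bibitem{krieg} D.~Krieg and M.~Sonnleitner. Function recovery on manifolds using scattered data. arXiv:2109.04106, 2021.

\bibitem{kuperberg} G.~Kuperberg. Breaking the cubic barrier in the Solovay--Kitaev algorithm. arXiv:2306.13158, 2023.

\bibitem{parzanchevski} O.~Parzanchevski and P.~Sarnak. Super-Golden-Gates for $PU(2)$. \emph{Adv. Math.}, 327:869--901, 2018.

\bibitem{schmocker} P.~Schmocker. Harmonic analysis and circuit approximation of Sobolev functions on quantum input spaces. arXiv:2610.13477, 2026.

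\bibitem{yehuda} G.~Yehuda. Improved almost laws for $SO(3)$. arXiv:2607.15811, 2026.

\end{thebibliography}

\end{document}
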